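# Margin Maximization in Shallow Univariate ReLU Networks with Four Classes: Many Linear Regions and No Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When binary labels change $r$ times along the real line, every KKT point of the maximum-margin problem for a depth-2 ReLU network has $\mathcal O(r)$ linear regions. It therefore generalizes, whatever the width and the input distribution. We ask whether this remains true with more classes, and show that it fails with four classes and twelve label changes, even at the global optimum. For every large sample size $n$ there is a noiseless distribution on which, with high probability, *every* maximum-margin network of width at least $n$ has at least $(1-\varepsilon)n$ linear regions and test error at least $1-\varepsilon$. In contrast, with a free skip connection or with the absolute value activation, every KKT point generalizes from $\tilde{\mathcal O}(rC/\varepsilon)$ examples, where $C$ is the number of classes.

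## 1 Introduction

A common explanation for the generalization of over-parameterized networks is that training favors a large margin. For homogeneous networks, gradient flow (GF) approaches KKT points of a maximum-margin problem [Lyu and Li, 2020; Ji and Telgarsky, 2020], and vanishing weight decay selects its global optima [Wei et al., 2019]. Shallow univariate networks are among the few models where the consequences are understood in function space. Safran, Vardi and Lee [2022] proved that if binary labels change $r$ times, then every KKT point has at most $32r+67$ linear regions. The resulting sample complexity does not depend on the width, the value of the margin, or the input distribution.

We ask whether this guarantee depends on there being only two classes. Statistically, the number of classes hardly matters, since the learner still has to locate $r$ thresholds. A single network, however, shares its neurons among all outputs, and its norm couples them. We show that this coupling can make it optimal to misclassify almost every point between consecutive examples of the same class.

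We list our contributions and discuss related work below. Section 2 gives the setting and the main theorem. Section 3 describes the construction, Section 4 derives its consequences for learning, and Section 5 gives a positive result. The longer proofs are in the appendices.

### Our contributions

- We construct datasets with $n$ examples, four classes and twelve label changes on which every maximum-margin network of width at least $n$ has at least $n-16$ linear regions (Theorem 3.1).

- We show that these regions arise on i.i.d. noiseless samples and drive the test error arbitrarily close to $1$ (Theorem 2.2). This applies to small weight decay, and to GF from an open set of initializations (Corollary 4.1).

- We prove that the failure requires the two orientations of a ReLU neuron to be inequivalent. With a free skip connection or the absolute value activation, every KKT point errs on a union of $\mathcal O(rC)$ intervals, and hence generalizes (Theorem 5.1).

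### Related work

**Univariate binary classification.** Savarese et al. [2019] and Ergen and Pilanci [2021] studied norm minimization with unpenalized biases. Boursier and Flammarion [2023] showed that penalizing the biases weights a kink at $t$ by $\sqrt{1+t^2}$ and promotes sparsity. The sharpest results we know of are due to Drabik et al. [2026]. Under a mild assumption on the data, they prove that the maximum-margin function is unique, has exactly $r$ linear regions, and is unaffected by a free skip connection. Our results differ from the binary theory in three respects.

1. With two classes, even suboptimal KKT points are sparse. With four, no global optimum need be.
2. A skip connection can change the test error of the optimum from nearly $1$ to nearly $0$.
3. The curvature of $\sqrt{1+t^2}$ merges kinks in the binary case. In our construction it creates them.

**Networks with several outputs.** Shenouda et al. [2024] studied neuron sharing under weight decay. Nakhleh et al. [2024] showed that in univariate multi-task regression, with a skip connection and unpenalized biases, the minimum-norm interpolant is almost always the connect-the-dots function. We are not aware of earlier results relating the complexity of multiclass maximum-margin networks to the number of label changes.

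**Overfitting in one dimension.** Kornowski et al. [2023] and Joshi et al. [2024] analyzed univariate networks that fit noisy labels. Our labels are noiseless, and the target is realized by a network of constant width.

**Techniques.** Dual certificates are standard for the convex formulation of shallow networks [Bach, 2017; Ergen and Pilanci, 2021]. The oscillation we find resembles the chattering discovered by Fuller [1960] in optimal control. Our positive result follows the strategy of Safran et al. [2022], which reads the signs of kinks from the KKT conditions and then applies a VC bound.

## 2 Preliminaries and main result

**Notations.** We write $[n]=\{1,\dots,n\}$ and $z_+=\sigma(z)=\max\{0,z\}$. The norm is Euclidean, $\hat{\mathbf v}=\mathbf v/\|\mathbf v\|$, and $\mathbf e_c$ is the $c$-th standard basis vector.

**Neural networks.** A network of width $k$ for $C$ classes is
$$f_\theta(x)=\sum_{j\in[k]}\mathbf v_j\,\sigma(w_jx+b_j),\qquad \mathbf v_j\in\mathbb R^C,$$
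where $\theta$ collects all the parameters. We denote its $c$-th output by $f_c$. A linear region is a maximal interval on which $f_\theta$ is affine.

**Margin maximization and GF.** For a dataset $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R\times[C]$, the maximum-margin problem is
$$\min_\theta\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad f_{y_i}(x_i)-f_c(x_i)\ge1\quad\forall i\in[n],\ c\ne y_i. \tag{1}$$
The normalized margin is $\gamma(\theta)=\min_{i,\,c\neq y_i}(f_{y_i}(x_i)-f_c(x_i))/\|\theta\|^2$, and $\gamma_k^*$ is its maximum at width $k$. Optima of (1) attain $\gamma_k^*$. We define the cross-entropy loss and the smoothed margin by
$$\mathcal L(\theta)=\sum_i\log\Big(1+\sum_{c\ne y_i}e^{f_c(x_i)-f_{y_i}(x_i)}\Big),\qquad \tilde\gamma(\theta)=\frac{-\log(e^{\mathcal L(\theta)}-1)}{\|\theta\|^2}.$$
GF on $\mathcal L$ and KKT points of (1) are understood in the sense of the Clarke subdifferential.

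**Theorem 2.1** (Lyu and Li [2020], Appendix G)**.** *Let the activation be the ReLU or the absolute value. Suppose that GF reaches $\mathcal L<\log2$. From then on $\tilde\gamma$ is non-decreasing. Moreover, $\mathcal L\to0$, and every limit point of $\theta/\|\theta\|$ is a positive multiple of a KKT point of (1).*

### 2.1 Assumptions

**Assumption 2.1** (Data distribution)**.** The inputs are i.i.d. from a distribution $\mathcal D$ on $\mathbb R$. The labels are $y=f^*(x)$, where $f^*:\mathbb R\to[C]$ is constant on each of $r+1$ intervals that partition $\mathbb R$.

The *error set* of a network consists of all $x$ such that $f_c(x)\ge f_{f^*(x)}(x)$ for some $c\neq f^*(x)$. Its probability is the *test error*. Our lower bound does not rely on ties.

### 2.2 Main result

**Theorem 2.2.** *There is a universal constant $C_0$ with the following property. Let $C\ge4$, $\varepsilon,\delta\in(0,1)$ and $n\ge C_0\log(2/\delta)/\varepsilon$. Then there are $\zeta>0$ and a pair $(\mathcal D,f^*)$ satisfying Assumption 2.1 with $r=12$, where $\mathcal D$ has a bounded density supported in $[-16,16]$, such that the following holds with probability at least $1-\delta$ over a size-$n$ sample.*

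*For every width $k\ge n$, Problem (1) is feasible, and every $\theta$ with $\gamma(\theta)\ge(1-\zeta)\gamma_k^*$ has at least $(1-\varepsilon)n$ linear regions and test error at least $1-\varepsilon$. In particular, this holds for every global optimum of (1).*

The learning problem itself is easy. Separating one class from the rest is a binary task with at most twelve label changes. By Safran et al. [2022], four separately trained maximum-margin networks therefore attain error $\varepsilon$ from $\tilde{\mathcal O}(1/\varepsilon)$ examples of this same distribution.

**Remark 2.1** (Uniform vs. fixed distributions)**.** The distribution depends on $n$, and involves very small length scales. The theorem rules out any sample complexity that is uniform over distributions, which is the kind available for two classes. It does not assert inconsistency for a fixed distribution.

**Remark 2.2** (Three vs. four classes)**.** For three classes, Example 1 below shows that the bound on the number of linear regions already fails for some optima. We do not know whether the generalization bound fails as well.

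## 3 Margin maximization leads to many linear regions

There is a simple reason why the binary theorem cannot extend verbatim.

**Example 1.** Let $C=3$, with the two examples $(-\frac12,1)$ and $(\frac12,2)$. For every even $k$, Problem (1) has a global optimum with $k+1$ linear regions (see Appendix B).

In this example the extra kinks lie outside the range of the data, and sparse optima exist too. We now give a construction in which the kinks are forced and cause errors.

For each small $\eta>0$, Appendix A.1 defines fourteen labeled points in $[-16,-8]\cup[8,11]$, which we call *anchors*. From left to right their labels are
$$4,1,1,2,3,2,1\ \ \big|\ \ 1,2,3,2,1,1,4,$$
where the bar marks the origin. We call $\boldsymbol\xi\in(0,1]^m$ *spread* if $\xi_{i+1}\ge24m\,\xi_i$ for all $i<m$. An *$(\eta,\boldsymbol\xi)$-dataset* consists of

- the $m$ examples $(\eta\xi_i,2)$, and
- for each anchor, one or more examples with its label, within distance $\eta^{12}$ of it.

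**Theorem 3.1.** *Let $C\ge4$ and let $\Xi\subset(0,1]^m$ be a compact set of spread vectors. For all sufficiently small $\eta$, the following holds for every $\boldsymbol\xi\in\Xi$, every $(\eta,\boldsymbol\xi)$-dataset and every $k\ge m+7$. Problem (1) is feasible. Moreover, if $\gamma(\theta)\ge(1-\eta^8)\gamma_k^*$, then for all $i\in[m]$ and $x\in[3\eta\xi_i,\ \eta\xi_{i+1}/2]$, where $\xi_{m+1}:=2$,*
$$f_1(x)>f_2(x)>f_3(x)\ \text{ if $m-i$ is even},\qquad f_1(x)<f_2(x)<f_3(x)\ \text{ if $m-i$ is odd}.$$

Thus class 2 loses between every two consecutive examples near the origin, all of which have label 2. The function $f_1-f_3$ changes sign at least $m-2$ times, so the network has at least $m-2$ linear regions. With one example per anchor, this number is $n-16$.

The proof is in Appendix A, and we describe the idea here. The anchors force two very heavy neurons at the origin, one active on each side. Near the origin, an optimal network approximately satisfies
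$$f_2-f_1=1+u,\qquad f_2-f_3=1-10u$$
for a scalar function $u$. An example with label 2 therefore requires $u=0$. Moving part of one heavy neuron to a point $t$ creates a convex kink in $u$, and moving part of the other creates a concave kink. The weight being moved is already paid for, so the extra cost per unit of slope is only of order $\sqrt{1+t^2}-1\approx t^2/2$.

The anchors also make $u$ arrive from the right with a value $-A$, where $A$ is large. Correcting it at the largest example $x$ with a kink at $t>x$ has a cost proportional to $At^2/(t-x)$, which is minimized at $t=2x$. With this choice, $u$ crosses zero at $x$ and continues to nearly $+A$. The next example is much closer to the origin, so it is cheaper to correct this overshoot there than to prevent it. The same step then repeats with the opposite sign, once for each example.

## 4 Many linear regions lead to misclassification

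**Proof of Theorem 2.2.** Let $L=4n^2\log(24n)/(\varepsilon\delta)$. For $m\le n$, let $\Xi_m$ be the compact set of $\boldsymbol\xi\in[e^{-L},1]^m$ with $\xi_{i+1}\ge24n\,\xi_i$ for all $i<m$. Choose $\eta$ small enough for Theorem 3.1 to apply to all these sets, and put $\zeta=\eta^8$.

With probability $\varepsilon/4$, the distribution $\mathcal D$ picks a uniformly random anchor and then a uniform point within $\eta^{12}$ of it. Otherwise it returns $\eta\xi$, where $\log\xi$ is uniform on $[-L,0]$. Let $f^*$ equal $2$ on $[-1,1]$, and elsewhere let it equal the label of the nearest anchor. It changes value twelve times. The anchors are $\Omega(\eta^4)$ apart, so perturbed anchors keep their labels.

Let $\eta\xi_1<\dots<\eta\xi_m$ be the sampled points of the second kind. We use four events.

| Event | Failure probability at most |
|---|---|
| Every anchor is picked | $14e^{-\varepsilon n/56}$ |
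| $m\ge(1-\varepsilon/2)n$ | $e^{-\varepsilon n/12}$, by a Chernoff bound |
| $\log\xi_1\le-L+\varepsilon L/4$ | $e^{-\varepsilon n/6}$ |
| $\boldsymbol\xi\in\Xi_m$ | $n^2\log(24n)/L\le\delta/4$, by a union bound over pairs |

For large $C_0$, all four hold with probability at least $1-\delta$. The sample is then an $(\eta,\boldsymbol\xi)$-dataset with $m+7\le n$, so Theorem 3.1 applies. It gives at least $m-2\ge(1-\varepsilon)n$ linear regions.

A test point can be classified correctly only if it is a perturbed anchor, or $\xi<\xi_1$, or $\xi\in(\xi_i/2,3\xi_i)$ for some $i$. These cases have total probability at most $\varepsilon/4+\varepsilon/4+n\log(6)/L\le\varepsilon$. ∎

**Corollary 4.1.** *On the event of Theorem 2.2, the following hold for every $k\ge n$.*

1. *For all sufficiently small $\lambda>0$, every global minimizer of $\mathcal L(\theta)+\lambda\|\theta\|^2$ has test error at least $1-\varepsilon$.*
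2. *There is a non-empty open set of initializations from which GF converges to zero loss and has test error at least $1-\varepsilon$ at all times.*

**Proof.** Let $\mathcal U=\{\theta\neq0:\tilde\gamma(\theta)>(1-\zeta)\gamma_k^*\}$. This set is open, and Theorem 2.2 applies to its elements because $\tilde\gamma\le\gamma$. If $\theta^*$ is a unit vector attaining $\gamma_k^*$, then $\tilde\gamma(s\theta^*)\to\gamma_k^*$ as $s\to\infty$, so $\mathcal U$ is non-empty. On $\mathcal U$ we have $\mathcal L<\log 2$, and Theorem 2.1 gives the second claim.

For the first claim we argue as in Wei et al. [2019]. As $\lambda\to0$, the loss of any minimizer $\theta_\lambda$ tends to zero, so $\|\theta_\lambda\|\to\infty$. Optimality gives $\tilde\gamma(\theta_\lambda)\ge\tilde\gamma(\|\theta_\lambda\|\theta^*)$, so eventually $\theta_\lambda\in\mathcal U$. ∎

We make no claim about how likely a standard random initialization is to lead to $\mathcal U$.

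## 5 Removing the orientation restores a generalization bound

The neurons $(x-t)_+$ and $(t-x)_+$ differ only by an affine function, yet our construction depends on telling them apart. The next theorem shows that this is unavoidable.

**Theorem 5.1.** *Modify the network in one of two ways: replace $\sigma$ by the absolute value, or add a skip connection $\mathbf ax+\mathbf a'$ whose parameters are excluded from the norm. Under Assumption 2.1, the error set of every KKT point of (1), at any width, is a union of at most $4(C-1)(r+1)$ intervals. Consequently, there is a universal constant $C_1$ such that if*
$$n\ge C_1\cdot\frac{C(r+1)\log(2/\varepsilon)+\log(2/\delta)}{\varepsilon},$$
*then with probability at least $1-\delta$ all KKT points have test error at most $\varepsilon$.*

The proof is in Appendix C. By Theorem 2.1, with the absolute value activation the bound applies to every limit direction of GF once the loss falls below $\log2$.

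## References

- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- E. Boursier and N. Flammarion. Penalising the biases in norm regularisation enforces sparsity. *NeurIPS*, 2023.
- K. Drabik, B. Lewis, A. Puch, E. Boursier, P. Hofman, M. Englert and R. Lazić. Minimal-norm univariate two-layer ReLU classification: Exact solutions and global optimality with skip connections. arXiv:2609.28438, 2026.
- T. Ergen and M. Pilanci. Convex geometry and duality of over-parameterized neural networks. *JMLR*, 2021.
- A. T. Fuller. Relay control systems optimized for various performance criteria. *First IFAC Congress*, 1960.
- Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.
- N. Joshi, G. Vardi and N. Srebro. Noisy interpolation learning with shallow univariate ReLU networks. *ICLR*, 2024.
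- G. Kornowski, G. Yehudai and O. Shamir. From tempered to benign overfitting in ReLU neural networks. *NeurIPS*, 2023.
- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- J. Nakhleh, J. Shenouda and R. D. Nowak. The effects of multi-task learning on ReLU neural network functions. arXiv:2410.21696, 2024.
- I. Safran, G. Vardi and J. D. Lee. On the effective number of linear regions in shallow univariate ReLU networks: Convergence guarantees and implicit bias. *NeurIPS*, 2022.
- P. Savarese, I. Evron, D. Soudry and N. Srebro. How do infinite width bounded norm networks look in function space? *COLT*, 2019.
- J. Shenouda, R. Parhi, K. Lee and R. D. Nowak. Variation spaces for multi-output neural networks: Insights on multi-task learning and network compression. *JMLR*, 2024.
- C. Wei, J. D. Lee, Q. Liu and T. Ma. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019.

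## Appendix A. Proof of Theorem 3.1

Throughout, $B=\eta^{-4}$, and $\rho\le\frac1{10}$ is a positive absolute constant fixed in Lemma A.2. Asymptotic notation refers to $\eta\to0$. Its constants may depend on $\Xi$, but not on the network or its width.

Let $\mathcal R(\theta)=\sum_j\|\mathbf v_j\|(w_j^2+b_j^2)^{1/2}$. The function $f_\theta$ is $\mathcal R(\theta)$-Lipschitz. Also $\mathcal R(\theta)\le\frac12\|\theta\|^2$, and equality can be reached by rescaling neurons without changing $f_\theta$ or $\mathcal R$.

A neuron with $w_j\ne0$ is either *right-facing*, $\mathbf o\,(x-t)_+$, or *left-facing*, $\mathbf o\,(t-x)_+$. We call $\mathbf o=|w_j|\mathbf v_j$ its *output vector*. It contributes $\|\mathbf o\|\sqrt{1+t^2}$ to $\mathcal R$.

### A.1 The anchors

Vectors in $\mathbb R^4$ are padded with zeros if $C>4$. Let
$$\mathbf p=(-4,-3,7,0),\qquad\mathbf q=(1,1,1,-3).$$
These are orthogonal, with $\|\mathbf p\|^2=74$ and $\|\mathbf q\|^2=12$. If $f=u\,\mathbf p+z\,\mathbf q+\mathbf e_2$, then
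$$f_2-f_1=1+u,\qquad f_2-f_3=1-10u,\qquad f_1-f_4=4(z-u). \tag{2}$$
Put $g=\sqrt{86/74}\approx1.07804$ and $h=\sqrt{3886/74}\approx7.2466$, and define
$$d_1(t)=g+1+\tfrac t{10},\qquad d_2(t)=1-\tfrac{37t}{60},$$
$$D(t)=d_1(t)\,\mathbf p+(d_2(t)-2t)\,\mathbf q,\qquad N(t)=\sqrt{86(1+t^2)}.$$
Expanding gives
$$\|D(t)\|^2-N(t)^2=-\tfrac{929}{300}t^2-(48-14.8g)\,t+86+148g. \tag{3}$$
This concave quadratic is positive at $-15$ and negative at $-16$ and at $10$. Let $-\Lambda\in(-16,-15)$ be its smaller root. Then $\|D\|\le N$ outside $(-\Lambda,10)$, and $0<d_1(-\Lambda)<1$.

Consider the five-neuron network
$$\begin{aligned}F(x)={}&\beta_1D(-\Lambda)\,(x+\Lambda)_++\beta_2(-h\mathbf p+20\mathbf q)\,(x+10)_+\\&+\mathbf p\,x_+-(\mathbf p+\mathbf q)\,(-x)_++\beta_3(-h\mathbf p-20\mathbf q)\,(x-10)_+ ,\end{aligned}$$
where $\beta_1d_1(-\Lambda)=\frac{10}{\Lambda-10}$ and $\beta_2h=\frac{\Lambda}{\Lambda-10}$, and $\beta_3$ is chosen below. Write $F=U\mathbf p+Z\mathbf q$. Then
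$$U(x)=\begin{cases}\frac{\Lambda}{\Lambda-10}(x+10)&x\in[-\Lambda,-10],\\0&x\in[-10,10],\\-\beta_3h\,(x-10)&x\ge10.\end{cases}$$
The function $Z-U$ vanishes at $-\Lambda$ and has positive slope on $[-\Lambda,10]$. Since $h<20$, we can choose $\beta_3>0$ so that it vanishes again at $11$. Two consequences follow:

- $Z>0$ on $[-10,10]$.
- $F(-\Lambda)$ and $F(11)$ are positive multiples of $-(\mathbf p+\mathbf q)=(3,2,-8,3)$.

Define the *reference function* $\bar f=u\,\mathbf p+z\,\mathbf q+\mathbf e_2$ on $[-\Lambda,\infty)$ by
$$u(x)=BU(x)+\frac15-\frac{(10-|x|)_+}{5\rho},\qquad z(x)=BZ(x)-\frac1{20}.$$
The function $u$ is affine on $[0,10]$. We set $A:=-u(0)=\frac2\rho-\frac15\ge19$. For $|x|\ge10$ we have $4(z-u)=4B(Z-U)-1$.

The anchors $a_1<\dots<a_{14}$ are defined in the following table. Where a location is given only asymptotically, the equation in that row determines it. For later use we group the anchors into blocks.

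| Anchor | Location | Equation | Label | Block |
|---|---|---|---|---|
| $a_1$ | $-\Lambda$ | $4(z-u)=-1$ | 4 | 0 |
| $a_2$ | $-\Lambda+\Theta(1/B)$ | $4(z-u)=1$ | 1 | 1 |
| $a_3$ | $-10-\Theta(1/B)$ | $u=-2$ | 1 | 1 |
| $a_4$ | $-10-\Theta(1/B)$ | $u=0$ | 2 | 2 |
| $a_5$ | $-10$ | $u=1/5$ | 3 | 3 |
| $a_6$ | $-10+\rho$ | $u=0$ | 2 | 4 |
| $a_7$ | $-10+11\rho$ | $u=-2$ | 1 | 5 |
| $a_8$ | $10-11\rho$ | $u=-2$ | 1 | 5 |
| $a_9$ | $10-\rho$ | $u=0$ | 2 | 6 |
| $a_{10}$ | $10$ | $u=1/5$ | 3 | 7 |
| $a_{11}$ | $10+\Theta(1/B)$ | $u=0$ | 2 | 8 |
| $a_{12}$ | $10+\Theta(1/B)$ | $u=-2$ | 1 | 9 |
| $a_{13}$ | $11-\Theta(1/B)$ | $4(z-u)=1$ | 1 | 9 |
| $a_{14}$ | $11$ | $4(z-u)=-1$ | 4 | 10 |

Let $y(a)$ be the label of anchor $a$. We call $(a,c)$ a *switch constraint* if $c\ne y(a)$ is the label of an anchor adjacent to $a$.

**Lemma A.1.** *For large $B$, the function $\bar f$ satisfies the constraints of (1) at all anchors, with equality in every switch constraint.*

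**Proof.** At $a_1,a_2,a_{13},a_{14}$, the vector $\bar f$ is within $\mathcal O(1)$ of $\Theta(B)\cdot(3,2,-8,3)$. Classes 1 and 4 thus lead all others by $\Omega(B)$, and (2) gives $\bar f_1-\bar f_4=\pm1$ as required.

At the other anchors, $z=\Omega(B)$ and $u=\mathcal O(1)$, so classes 1, 2 and 3 lead all others by $\Omega(B)$. For $u=-2,\,0,\,\frac15$, the pair $(\bar f_2-\bar f_1,\bar f_2-\bar f_3)$ equals $(-1,21)$, $(1,1)$ and $(\frac65,-1)$, respectively. ∎

### A.2 A dual certificate

Given multipliers $\lambda_{a,c}\ge0$ for the anchor constraints, define
$$\boldsymbol\alpha_a=\sum_{c\neq y(a)}\lambda_{a,c}(\mathbf e_{y(a)}-\mathbf e_c),\qquad P(t)=\sum_a\boldsymbol\alpha_a(a-t)_+,\qquad Q(t)=\sum_a\boldsymbol\alpha_a(t-a)_+.$$

**Lemma A.2.** *For a sufficiently small constant $\rho$ and all large $B$, there are multipliers with the following properties.*

1. *$\lambda_{a,c}\ge1$ for switch constraints, and $\lambda_{a,c}=0$ otherwise.*
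2. *$\|P\|,\|Q\|\le N$ on $\mathbb R$, and $\|\sum_a\boldsymbol\alpha_a\|\le\sqrt{86}$.*
3. *On $[-5,5]$ we have $P=g\mathbf p-2t\mathbf q$ and $Q=-(1+\frac t{10})\mathbf p-d_2\mathbf q$. Hence $\|P\|^2=86+48t^2$ and $\|Q\|^2=86+\frac{1591}{300}t^2$ there.*
4. *On $[5,10]$, both $N-\|P\|$ and $N-\|Q\|$ are at least a positive constant times $10-t$.*
5. *$P(-\Lambda)=D(-\Lambda)$ and $P(\pm10)=-h\mathbf p\mp20\mathbf q$. At these three points $\|P\|=N$.*

**Proof.** We first assign an affine function $P_j(t)$ to each block $j$. Let $P_0=D$, $P_{10}=0$, and $P_j=X_j-2t\mathbf q$ for $j\in[9]$. Here, with $Y(y)=(4h,-4h-y,y,0)$,
$$X_1=d_1\mathbf p+d_2\cdot(-2,1,1,0),\qquad X_2=Y(7d_1+d_2),\qquad X_3=X_7=Y(-7h)=-h\mathbf p,$$
$$X_4=X_6=Y(7g),\qquad X_5=g\mathbf p,\qquad X_8=Y(2t),\qquad X_9=2t\cdot(-2,1,1,0).$$
Let $Q_j=P_j-D$, and let $c_j$ be the label of block $j$. Comparing coordinates shows that $P_j-P_{j-1}=\kappa_j(t)\,(\mathbf e_{c_{j-1}}-\mathbf e_{c_j})$, where
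$$\kappa_1=3d_2,\quad\kappa_2=4h+4d_1+2d_2,\quad\kappa_3=7h+7d_1+d_2,\quad\kappa_4=\kappa_7=7(g+h),$$
$$\kappa_5=\kappa_6=4(g+h),\quad\kappa_8=7h+2t,\quad\kappa_9=4h+4t,\quad\kappa_{10}=6t.$$

*The multipliers.* For $j\in[10]$, let $a<a'$ be the adjacent anchors in blocks $j-1$ and $j$. We call $[a,a']$ a *gap*. Its length is at most $10\rho\le1$, and $\kappa_j\ge1$ on it. Starting from zero multipliers, for each gap we add $\kappa_j(a')/(a'-a)$ to $\lambda_{a,c_j}$ and $\kappa_j(a)/(a'-a)$ to $\lambda_{a',c_{j-1}}$. This gives Item 1.

The two terms of gap $j$ contribute to $Q(t)$ the vector
$$\frac{\kappa_j(a')(t-a)_+-\kappa_j(a)(t-a')_+}{a'-a}\,(\mathbf e_{c_{j-1}}-\mathbf e_{c_j}).$$
This is $0$ for $t\le a$, and equals $P_j(t)-P_{j-1}(t)$ for $t\ge a'$. Hence $Q=Q_j$ on the convex hull of block $j$, where blocks $0$ and $10$ are extended to $-\infty$ and $+\infty$. The function $P-Q$ is affine, and for large $t$ it equals $-Q_{10}=D$. So $P-Q=D$ everywhere, and $P=P_j$ on the hull of block $j$.

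This proves Items 3 and 5, using $74h^2+12\cdot20^2=86\cdot101$. It also gives $\sum_a\boldsymbol\alpha_a=-D'$, whose squared norm is below $86$ by (3).

*The bound on the blocks.* Blocks 0 and 10 are covered by (3), and block 5 by the formulas in Item 3, which hold on its whole hull. For the other blocks $X_j\perp\mathbf q$, so $\|P_j\|\le N$ is equivalent to
$$\|X_j\|^2\le86+38t^2. \tag{4}$$
For $|t|\ge10$ we have $\|d_1\mathbf p\|\le2.65|t|$ and $|d_2|\le0.72|t|$, and (4) implies $\|X_j\|\le6.24|t|$. In that range, (4) therefore also gives
$$\|Q_j\|^2=\|X_j-d_1\mathbf p\|^2+12d_2^2\le(8.89^2+12\cdot0.72^2)\,t^2<86t^2.$$

The hulls of blocks 1 and 9 lie in $|t|\ge10$. There (4) holds because $\|X_1\|\le(2.65+0.72\sqrt6)|t|<5|t|$ and $\|X_9\|^2=24t^2$.

Each remaining block is a single point near $\pm10$. At $t=\pm10$ the right-hand side of (4) is $74h^2$, while
$$\|Y(y)\|^2=74h^2+2(y+7h)(y-3h).$$
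Blocks 3 and 7 lie exactly at $\mp10$ and satisfy (4) with equality. For blocks 2, 4, 6 and 8, the values of $y$ at the nearby point $\pm10$ are $7g+\frac{43}6$, $7g$, $7g$ and $20$. All lie in $(0,3h)$, since $3h>21$. The bounds on $P_j$ and $Q_j$ are thus strict there, and by continuity they remain strict at the anchors when $\rho$ is small and $B$ is large.

*The bound on the gaps.* On a gap, $P$ and $Q$ are affine, with slopes of norm at least $\sqrt2/(10\rho)$ minus an absolute constant. For small $\rho$ this exceeds $\sqrt{86}$. Then $\|P\|^2-N^2$ and $\|Q\|^2-N^2$ are convex on the gap and non-positive at its ends. This proves Item 2.

On $[5,10]$ these two functions do not depend on $B$. They are negative on $[5,a_9]$, and convex and non-positive on $[a_9,10]$. This gives Item 4. ∎

For a neuron with kink $t$ and output vector $\mathbf o$, put $G=P$ if it is right-facing and $G=Q$ otherwise. Define its *slack* as
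$$N(t)\|\mathbf o\|-\langle\mathbf o,G(t)\rangle=\|\mathbf o\|\big(N(t)-\|G(t)\|\big)+\tfrac12\|\mathbf o\|\,\|G(t)\|\,\|\hat{\mathbf o}-\hat G(t)\|^2, \tag{5}$$
where the last term is zero if either vector vanishes. The slack of a neuron with $w_j=0$ is $\sqrt{86}\,\|\mathbf v_j\||b_j|-\sigma(b_j)\langle\mathbf v_j,\sum_a\boldsymbol\alpha_a\rangle$.

By Lemma A.2, all slacks are non-negative, and the five neurons of $F$ have slack zero. Expanding $\sum_a\langle\boldsymbol\alpha_a,f_\theta(a)\rangle$ once over neurons and once over constraints gives
$$E(\theta):=\sqrt{86}\,\mathcal R(\theta)-\sum_{a,c}\lambda_{a,c}=\sum_j\mathrm{slack}_j+\sum_{a,c}\lambda_{a,c}\big(f_{y(a)}(a)-f_c(a)-1\big). \tag{6}$$

### A.3 The limiting problem

Let $\omega_+=19/g\approx17.6$ and $\omega_-=\frac12(86-\frac{1591}{300})\approx40.3$. These are within a factor of $3$ of each other. For a spread $\boldsymbol\xi$, consider the following problem over finite non-negative measures $\mu_\pm$ on $[\xi_1,\infty)$ with finite second moments:
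$$\min\int\tau^2(\omega_+d\mu_++\omega_-d\mu_-)\quad\text{s.t.}\quad\psi(\xi_i)=0\ \ \forall i\in[m], \tag{7}$$
where $\psi(\xi)=-A+\int(\tau-\xi)_+\,d(\mu_+-\mu_-)(\tau)$. Write $s_i=(-1)^{m-i}$ and $\omega_i=\omega_{s_i}$.

**Lemma A.3.** *Problem (7) has a unique solution. It places a mass $|\nu_i|$ of $\mu_{s_i}$ at a point $\tau_i\in[2\xi_i,3\xi_i]$ for each $i$, where $\operatorname{sign}\nu_i=s_i$, and no other mass. The corresponding function $\psi_{\boldsymbol\xi}$ satisfies*
$$-s_i\,\psi_{\boldsymbol\xi}\ge A/4\quad\text{on }[3\xi_i,\xi_{i+1}/2].$$
*The numbers $\tau_i,\nu_i$ and the optimal value $J(\boldsymbol\xi)$ are continuous in $\boldsymbol\xi$.*

**Proof.** Put $K=24m$, $\tau_0=0$ and $\tau_1=2\xi_1$. For $i\ge2$, let $\tau_i\ge2\xi_i$ solve
$$\omega_i\tau_i(\tau_i-2\xi_i)=\omega_{i-1}\tau_{i-1}(2\xi_i-\tau_{i-1}). \tag{8}$$
Suppose inductively that $\tau_{i-1}\le3\xi_{i-1}\le3\xi_i/K$. Then the right-hand side is positive, so $\tau_i$ is well defined, and
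$$0\le\tau_i-2\xi_i\le3\tau_{i-1}\le9\xi_i/K\le\xi_i.$$

*A feasible solution.* Let $\psi_{\boldsymbol\xi}$ be the continuous function that equals $-A$ on $[\tau_m,\infty)$, is affine on each $[\tau_{i-1},\tau_i]$, and vanishes at each $\xi_i$. Its value at $\tau_i$ and its slope on $[\tau_{i-1},\tau_i]$ both have sign $-s_i$. So its jump in slope $\nu_i$ at $\tau_i$ has sign $s_i$, and these jumps define a feasible pair of measures. Moreover,
$$\frac{|\psi_{\boldsymbol\xi}(\tau_{i-1})|}{|\psi_{\boldsymbol\xi}(\tau_i)|}=\frac{\xi_i-\tau_{i-1}}{\tau_i-\xi_i}\ge\frac{1-3/K}{1+9/K}\ge1-\frac1{2m}.$$
Hence $|\psi_{\boldsymbol\xi}(\tau_i)|\ge A/2$ for all $i$. For $i<m$, linear interpolation between $\tau_i$ and the zero $\xi_{i+1}$ gives the bound $A/4$. For $i=m$ the bound is immediate.

*Optimality and uniqueness.* Define $\varphi(\tau)=s_i\omega_i(2\tau_i\tau-\tau_i^2)$ on $[\xi_i,\xi_{i+1}]$, with the last piece extended to $+\infty$. It is continuous by (8), and $\varphi(\xi_1)=0$. So it is a linear combination of the functions $(\tau-\xi_i)_+$, and $\int\varphi\,d(\mu_+-\mu_-)$ has the same value for all feasible pairs.

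On the $i$-th piece, $s_i\varphi(\tau)\le\omega_{s_i}\tau^2$, with equality only at $\tau_i$. Since $-s_i\varphi$ decreases on this piece, we also have
$$-s_i\varphi(\tau)\le-s_i\varphi(\xi_i)<\omega_{-s_i}\xi_i^2\le\omega_{-s_i}\tau^2.$$
The strict inequality comes from the previous piece, or from $\varphi(\xi_1)=0$ when $i=1$.

The objective is therefore at least $\int\varphi\,d(\mu_+-\mu_-)$, with equality exactly when $\mu_\pm$ is supported on $\{\tau_i:s_i=\pm1\}$. On this support the constraints form an invertible triangular system, so the solution is unique. Continuity is clear from the construction. ∎

### A.4 Comparison with the network problem

We call $\theta$ *admissible* if it satisfies the constraints of (1) at the exact anchors and at the examples $(\eta\xi_i,2)$.

**Lemma A.4.** *For small $\eta$ and every $\boldsymbol\xi\in\Xi$, there is an admissible $\tilde\theta$ of width $m+7$ with $\mathcal R(\tilde\theta)=\mathcal O(B)$ and $E(\tilde\theta)=\eta J(\boldsymbol\xi)+\mathcal O(\eta^2)$.*

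**Proof.** Let $\nu_i'$ solve the triangular system
$$u(\eta\xi_l)+\sum_i\nu_i'(\tau_i-\xi_l)_+=0,\qquad l\in[m].$$
Since $u(\eta\xi_l)=-A+\mathcal O(\eta)$, we have $\nu_i'=\nu_i+\mathcal O(\eta)$, so $\nu_i'$ has sign $s_i$. Put
$$t_i=\eta\tau_i,\qquad M_i=\frac{|\nu_i'|}\eta,\qquad M_\pm=\sum_{s_i=\pm1}M_i,\qquad t_\pm=-\frac{\sum_{s_i=\pm1}M_it_i}{B/2-M_\pm}.$$
Then $t_\pm\le0$ and $|t_\pm|=\mathcal O(1/B)$.

*Moving weight.* Start from $BF$ and halve its two neurons at the origin. Add the two neurons
$$(B/2-M_+)\,\mathbf p\,(x-t_+)_+,\qquad-(B/2-M_-)(\mathbf p+\mathbf q)\,(t_--x)_+,$$
and, for each $i$, the neuron
$$\frac{M_i}{g}P(t_i)\,(x-t_i)_+\ \text{ if }s_i=1,\qquad\frac{M_i}{1+t_i/10}Q(t_i)\,(t_i-x)_+\ \text{ if }s_i=-1.$$
For each orientation, this preserves the sum of the $\mathbf p$-coefficients of the output vectors, and their first moment with respect to the kink locations. Hence the $\mathbf p$-coefficient of the network is unchanged for $x\le-1$, and changes by $\eta^{-1}\sum_i\nu_i'(t_i-x)_+$ for $x\ge0$. The $\mathbf q$-coefficient changes by a function $\Delta$ that is $\mathcal O(1/\eta)$ on $[-16,11]$ and is affine on each side of $[-1,1]$.

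*Adjusting the five original neurons.* On $[-\Lambda,\infty)$, the functions
$$(x+\Lambda)_+,\quad(x+10)_+,\quad x_+,\quad(-x)_+,\quad(x-10)_+$$
form a basis for the continuous piecewise affine functions with kinks in $\{-10,0,10\}$. Let $\bar\Delta$ equal $\Delta$ for $|x|\ge10$ and be affine on $[-10,10]$. By changing the five output vectors by $\mathcal O(1/\eta)$, we add $\bar f-BF-\bar\Delta\,\mathbf q$ to the network. Call the result $\tilde\theta$. Clearly $\mathcal R(\tilde\theta)=\mathcal O(B)$.

*Admissibility.* At anchors with $|a|\ge10$, the network equals $\bar f$. At the other anchors it equals $\bar f+\mathcal O(1/\eta)\,\mathbf q$. This preserves the differences among classes 1, 2 and 3, and their lead of order $B$. At $\eta\xi_l$ the network equals $\mathbf e_2+\Theta(B)\,\mathbf q$. By Lemma A.1, $\tilde\theta$ is admissible and the last sum in (6) vanishes.

*The slacks.* We use (5).

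- Each original neuron has an output vector of norm $\Theta(B)$, rotated by an angle $\mathcal O(1/(\eta B))$. Its slack is $\mathcal O(1/(\eta^2B))=\mathcal O(\eta^2)$.
- The neurons at $t_\pm$ have slack $\mathcal O(Bt_\pm^2)=\mathcal O(1/B)$.
- By Item 3 of Lemma A.2, the neuron at $t_i$ has slack $\omega_iM_it_i^2(1+\mathcal O(\eta))=\eta\,\omega_i|\nu_i|\tau_i^2+\mathcal O(\eta^2)$.

Summing proves the lemma. ∎

The next proposition shows that every network that does about as well must oscillate in the same way.

**Proposition A.1.** *Consider a sequence $\eta\to0$, vectors $\boldsymbol\xi^\eta\to\boldsymbol\xi$ in $\Xi$, and networks $\theta^\eta$ of arbitrary widths that are admissible for $(\eta,\boldsymbol\xi^\eta)$. Suppose that $E(\theta^\eta)\le\eta(J(\boldsymbol\xi)+o(1))$. Then along a subsequence, uniformly over $\xi\in[\xi_1^\eta,1]$,*
$$(f_2-f_1)(\eta\xi)=1+\psi_{\boldsymbol\xi}(\xi)+o(1),\qquad(f_2-f_3)(\eta\xi)=1-10\psi_{\boldsymbol\xi}(\xi)+o(1).$$

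**Proof.** All terms on the right-hand side of (6) are non-negative, and their sum is $\mathcal O(\eta)$. Let $t_j$ and $\mathbf o_j$ now denote the kinks and output vectors of $\theta^\eta$. Since reversing a neuron changes it by an affine function, on $[0,10]$ we can write
$$f(x)=\ell(x)+\sum_{0<t_j\le5}\mathbf o_j(t_j-x)_++\sum_{5<t_j<10}\mathbf o_j(x-t_j)_+ \tag{9}$$
with $\ell$ affine.

*The affine part.* By Item 4 of Lemma A.2, the second sum has norm at most $\sum_{5<t_j<10}\|\mathbf o_j\|(10-t_j)=\mathcal O(\eta)$. The first sum vanishes at $a_8,a_9,a_{10}$. By Item 1, the switch constraints at these anchors hold with equality up to $\mathcal O(\eta)$. So, up to $\mathcal O(\eta)$, the function $\ell_2-\ell_1$ agrees with $1+u$ at $a_8$ and $a_9$, and $\ell_2-\ell_3$ agrees with $1-10u$ at $a_9$ and $a_{10}$. These three anchors do not depend on $\eta$, and $u$ is affine on $[0,10]$. Therefore, on $[0,\eta]$,
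$$\ell_2-\ell_1=1-A+\mathcal O(\eta),\qquad\ell_2-\ell_3=1+10A+\mathcal O(\eta). \tag{10}$$

*The output directions.* In this paragraph all sums are over $0<t_j\le5$, and $G_j\in\{P,Q\}$ is determined by the orientation of neuron $j$. By (5) and Item 3,
$$\sum\|\mathbf o_j\|t_j^2=\mathcal O(\eta),\qquad\sum\|\mathbf o_j\|\,\|\hat{\mathbf o}_j-\hat G_j(t_j)\|^2=\mathcal O(\eta).$$
Also $\|\hat G_j(t_j)-\hat G_j(0)\|=\mathcal O(t_j)$. The Cauchy–Schwarz inequality now gives
$$\sum t_j\|\mathbf o_j\|\,\|\hat{\mathbf o}_j-\hat G_j(0)\|=\mathcal O(\eta).$$
At the price of an $\mathcal O(\eta)$ error, we may thus replace each direction $\hat{\mathbf o}_j$ in the first sum of (9) by $\hat P(0)=g\mathbf p/\sqrt{86}$ or $\hat Q(0)=-(\mathbf p+\mathbf q)/\sqrt{86}$, according to its orientation.

*Rescaling.* For each neuron with $t_j\in[\eta\xi_1^\eta,5]$, place an atom at $t_j/\eta$. If the neuron is right-facing, the atom has mass $g\eta\|\mathbf o_j\|/\sqrt{86}$ and belongs to $\mu_+^\eta$. Otherwise it has mass $\eta\|\mathbf o_j\|/\sqrt{86}$ and belongs to $\mu_-^\eta$. Let $\psi^\eta$ be the function associated with these measures in (7). The vector $\mathbf q$ does not affect differences among the first three outputs. By (9) and (10), uniformly on $[\xi_1^\eta,1]$,
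$$(f_2-f_1)(\eta\xi)=1+\psi^\eta(\xi)+\mathcal O(\eta),\qquad(f_2-f_3)(\eta\xi)=1-10\psi^\eta(\xi)+\mathcal O(\eta). \tag{11}$$
Both left-hand sides are at least $1$ at each $\xi_i^\eta$, so $\psi^\eta(\xi_i^\eta)=\mathcal O(\eta)$.

Next, use $N-\|G\|\ge(N^2-\|G\|^2)/(2N)$ in (5), together with Item 3. This gives
$$\int\frac{\tau^2}{\sqrt{1+\eta^2\tau^2}}\,(\omega_+d\mu_+^\eta+\omega_-d\mu_-^\eta)\le\frac{E(\theta^\eta)}\eta\le J(\boldsymbol\xi)+o(1). \tag{12}$$

*The limit.* On the supports, the denominator in (12) is at most $\sqrt{26}$ and $\tau$ is bounded away from zero. So the measures have bounded masses and bounded second moments. Along a subsequence they converge weakly to measures $\mu_\pm$ on $[\xi_1,\infty)$.

The second-moment bound makes $\tau$ uniformly integrable, so $\psi^\eta$ converges pointwise to the function $\psi$ associated with $\mu_\pm$. The convergence is uniform on $[0,1]$, because the $\psi^\eta$ are uniformly Lipschitz. In particular, $\psi(\xi_i)=0$ for all $i$.

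Applying (12) with continuous compactly supported cutoffs, and then letting the cutoffs increase to $1$, shows that $\mu_\pm$ has objective at most $J(\boldsymbol\xi)$. By Lemma A.3, $\psi=\psi_{\boldsymbol\xi}$. The claim follows from (11). ∎

**Proof of Theorem 3.1.** The network $\tilde\theta$ of Lemma A.4 is $\mathcal O(B)$-Lipschitz, and the anchors are perturbed by at most $\eta^{12}=B^{-3}$. Its margin on any $(\eta,\boldsymbol\xi)$-dataset is therefore at least $1-\mathcal O(B^{-2})$. So for $k\ge m+7$, Problem (1) is feasible and
$$\gamma_k^*\ge\frac{1-\mathcal O(B^{-2})}{2\mathcal R(\tilde\theta)}.$$

Let $\gamma(\theta)\ge(1-B^{-2})\gamma_k^*$, noting that $B^{-2}=\eta^8$. The conclusion of the theorem is invariant to scaling, so we scale $\theta$ to have margin $1$ on the dataset. Then
$$\mathcal R(\theta)\le\frac1{2\gamma(\theta)}\le(1+\mathcal O(B^{-2}))\,\mathcal R(\tilde\theta)=\mathcal O(B).$$
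By the Lipschitz bound again, a further scaling by $1+\mathcal O(B^{-2})$ makes $\theta$ admissible. After this scaling,
$$E(\theta)\le E(\tilde\theta)+\mathcal O(1/B)=\eta J(\boldsymbol\xi)+\mathcal O(\eta^2).$$

Suppose that the theorem fails along a sequence $\eta\to0$. By compactness, we may assume that the vectors $\boldsymbol\xi^\eta$ converge to some $\boldsymbol\xi\in\Xi$, that the violated index $i$ is fixed, and that the rescaled violating points $x/\eta$ converge to some $\xi\in[3\xi_i,\xi_{i+1}/2]$. Since $J$ is continuous, Proposition A.1 applies. Along a subsequence it gives
$$(f_2-f_1)(x)\to1+\psi_{\boldsymbol\xi}(\xi),\qquad(f_2-f_3)(x)\to1-10\psi_{\boldsymbol\xi}(\xi).$$
By Lemma A.3, $-s_i\psi_{\boldsymbol\xi}(\xi)\ge A/4>1$. If $s_i=1$, then eventually $f_1(x)>f_2(x)>f_3(x)$. If $s_i=-1$, then eventually $f_1(x)<f_2(x)<f_3(x)$. Either case contradicts the choice of $x$. ∎

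## Appendix B. Details on Example 1

Let $\mathbf u_1=(-1,1,0)/\sqrt2$ and $\mathbf u_2=(1,1,-2)/\sqrt6$. Choose neurons with $0<|w_j|<2b_j$ and $\mathbf v_j=w_j\mathbf u_1+b_j\mathbf u_2$, such that
$$\sum_jw_j^2=\sqrt2,\qquad\sum_jb_j^2=1/\sqrt6,\qquad\sum_jw_jb_j=0.$$
Since $\sqrt2\cdot\sqrt6<4$, this can be done with $k/2$ pairs $(\pm w,b)$ whose kinks are all distinct. The network then has $k+1$ linear regions. On $[-\frac12,\frac12]$ it equals $x(\mathbf e_2-\mathbf e_1)+(1,1,-2)/6$. It is therefore feasible, and its objective is $\sqrt2+1/\sqrt6$.

To prove optimality, let $\boldsymbol\alpha_\pm=\pm\mathbf u_1+\mathbf u_2/2$. Then
$$\boldsymbol\alpha_+=\Big(\tfrac1{\sqrt2}-\tfrac1{2\sqrt6}\Big)(\mathbf e_2-\mathbf e_1)+\tfrac1{\sqrt6}(\mathbf e_2-\mathbf e_3),$$
and $\boldsymbol\alpha_-$ is obtained by swapping classes 1 and 2. So every feasible network satisfies $\sum_\pm\langle\boldsymbol\alpha_\pm,f_\theta(\pm\frac12)\rangle\ge\sqrt2+1/\sqrt6$.

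For any neuron, put $z=b+w/2$ and $z'=b-w/2$. Checking the possible signs of $z$ and $z'$ gives
$$\|\boldsymbol\alpha_+\sigma(z)+\boldsymbol\alpha_-\sigma(z')\|^2=\tfrac54\big(\sigma(z)^2+\sigma(z')^2\big)-\tfrac32\sigma(z)\sigma(z')\le\tfrac54(z^2+z'^2)-\tfrac32zz'=w^2+b^2.$$
Hence $\sum_\pm\langle\boldsymbol\alpha_\pm,f_\theta(\pm\frac12)\rangle\le\mathcal R(\theta)\le\frac12\|\theta\|^2$, which proves optimality. ∎

## Appendix C. Proof of Theorem 5.1

Let $\lambda_{i,c}\ge0$ be the KKT multipliers, and put
$$\boldsymbol\alpha_i=\sum_{c\ne y_i}\lambda_{i,c}(\mathbf e_{y_i}-\mathbf e_c),\qquad H(t)=\sum_i\boldsymbol\alpha_i|x_i-t|.$$
Consider a neuron with $w_j\ne0$ and kink $t_j$.

With the absolute value activation, stationarity in $\mathbf v_j$ gives $\mathbf v_j=\sum_i\boldsymbol\alpha_i|w_jx_i+b_j|=|w_j|H(t_j)$.

With a skip connection, stationarity in its parameters gives $\sum_i\boldsymbol\alpha_i=\sum_i\boldsymbol\alpha_ix_i=0$. Since $\sigma(z)=(z+|z|)/2$, we get $\mathbf v_j=\sum_i\boldsymbol\alpha_i\sigma(w_jx_i+b_j)=\frac12|w_j|H(t_j)$.

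In both cases, the jump in the slope of the network at any point $t$ is a non-negative multiple of $H(t)$.

Fix one of the $r+1$ intervals $I$, with label $y$, and a class $c\ne y$. For all $c'\ne y$ we have $\langle\mathbf e_y-\mathbf e_{c'},\mathbf e_y-\mathbf e_c\rangle>0$. Hence $\langle\boldsymbol\alpha_i,\mathbf e_y-\mathbf e_c\rangle\ge0$ whenever $x_i\in I$. It follows that $\langle H,\mathbf e_y-\mathbf e_c\rangle$ is convex on $I$, so the part of $I$ where it is negative is an interval.

Thus $I$ splits into at most three consecutive intervals on which $f_y-f_c$ is convex, concave and convex, respectively. The set $\{x\in I:f_y(x)\le f_c(x)\}$ is then a union of at most $1+2+1=4$ intervals. Taking the union over $I$ and $c$ proves the first claim.

By feasibility, the error set contains no training point. Unions of at most $s$ intervals have VC dimension $2s$. The $\varepsilon$-net theorem [Blumer et al., 1989] states that, for a class of VC dimension $d$, a sample of size $\mathcal O((d\log(2/\varepsilon)+\log(2/\delta))/\varepsilon)$ meets every set in the class of probability greater than $\varepsilon$, with probability at least $1-\delta$. Applying it with $d=8(C-1)(r+1)$ completes the proof. ∎
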